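# A Critical Tail Exponent for the Adaptive Langevin Algorithm with a Truncated Drift and Slowly Decreasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Metropolis-Hastings algorithm of Atchadé (2006) tunes its scale and covariance within a compact set. It is known to be ergodic for super-exponential targets with regular contours. We ask when a tail bound can replace this assumption. Consider positive densities $\pi(x)\le Ce^{-c|x|^p}$ on $\mathbb R^d$, $d\ge2$, such that $\nabla\log\pi$ is continuous and of polynomial growth. For nonincreasing step sizes of order $n^{-\lambda}$, $0<\lambda<1$, we show that the critical exponent is $p=d$. If $p>d$, the algorithm converges in total variation and satisfies a strong law of large numbers for every such target. This half also holds for $\lambda=1$. If $p<d$, or if $p=d=2$, then for every choice of the algorithm's constants there is a smooth target on which it escapes to infinity with positive probability. The probability can be made arbitrarily close to one for a chain started from $\pi$ itself.

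**Keywords** Adaptive Markov Chain Monte Carlo · Langevin algorithms · Drift conditions · Transience

**AMS Subject Classification** 65C05 · 65C40 · 60J22

## 1 Introduction

An adaptive Markov Chain Monte Carlo (MCMC) algorithm uses its own past to choose among kernels that all preserve a target density $\pi$. The resulting process need not converge to $\pi$. The usual precautions are to let the adaptation slow down and to keep the parameters in a compact set. Atchadé (2006) takes both in an algorithm that tunes the scale and covariance of the Random Walk Metropolis (RWM) algorithm, or of the Metropolis Adjusted Langevin algorithm (MALA) with a truncated drift. He proves ergodicity for step sizes $\gamma_n=O(n^{-\lambda})$, $1/2<\lambda\le1$, under the condition of Jarner and Hansen (2000):

$$\lim_{|x|\to\infty}\frac{x}{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad \limsup_{|x|\to\infty}\frac{x}{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0. \tag{1.1}$$

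This condition restricts the shape of $\pi$ as well as its tails. The nonadaptive algorithm converges without either restriction.

Later work has kept some restriction on the shape. Andrieu and Moulines (2006), Saksman and Vihola (2010) and Vihola (2011) relax the constraints on the parameters, using versions of (1.1) when the support is unbounded. Atchadé and Fort (2010) and Bai et al. (2011) allow heavier tails under regularity conditions at infinity. Craiu et al. (2015) avoid such conditions by bounding the jumps and switching off the adaptation outside a compact set. Chotard (2026) obtains ergodicity under the hypothesis that the process is bounded in probability.

In the other direction, Brown and Rosenthal (2024) give lower bounds on convergence rates. Nonergodic adaptive chains appear in Roberts and Rosenthal (2007), Bai et al. (2011) and Łatuszyński et al. (2013). The last of these, a transient adaptive Gibbs sampler, is the closest to our example. In those constructions the adaptation rule is designed to cause the failure.

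Here we leave Atchadé's algorithm unchanged and vary only the target. For step sizes of order $n^{-\lambda}$ with $\lambda<1$, we show that it can be transient on a smooth density that is bounded by a multiple of a Gaussian density. We know of no earlier example of this kind for the algorithm. We also find the tail exponent at which such examples disappear. Among densities whose logarithmic gradient has polynomial growth, the bound $\pi(x)\le Ce^{-c|x|^p}$ guarantees ergodicity when $p>d$ and does not when $p<d$.

The dimension enters through volume. Tuning the acceptance rate can make a suitable piece of the target act as a one-way valve towards lower density. Up to logarithms, a ball of radius $r$ has room for $r^d$ valves in series. The positive result says that no adaptation rule can gain much more. Its proof constructs a drift function common to all the kernels, without using the direction of $\nabla\pi$.

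Two older ideas lie behind these arguments. The valve is a relative of the thermal ratchet of Büttiker (1987), with the proposal scale as temperature. The volume count is suggested by the bounds of O'Cinneide (1993), under which bounded relative perturbations of an $N$-state chain change its stationary probabilities by a factor $e^{O(N)}$.

Section 2 describes the algorithm and states the results. Section 3 gives two examples, the second being the transient one. Section 4 contains a convergence theorem for general adaptation rules. The main theorems are proved in Section 5 and the technical results in Section 6.

## 2 Adaptive Metropolis-Hastings Algorithms under a Tail Bound

Throughout, $d\ge2$ and $\pi$ is a positive, continuously differentiable density on $\mathbb R^d$. The drift $D:\mathbb R^d\to\mathbb R^d$ is measurable, with $|D|\le\delta$. The main cases are $D\equiv0$ and the truncated Langevin drift of Roberts and Tweedie (1996a),

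$$D_{MALA}(x)=\frac{\delta\,\nabla\log\pi(x)}{\max(\delta,|\nabla\log\pi(x)|)}. \tag{2.1}$$

Matrices carry the Frobenius norm, and $\|\mu\|_{TV}=\sup_A|\mu(A)|$. The letters $c,C$ denote positive constants that may change from line to line.

Fix $0<\varepsilon_1<A_1$ and $\varepsilon_2>0$. Let $\mathcal C$ be the convex compact set of pairs $\theta=(\sigma,\Lambda)$ such that $\sigma\in[\varepsilon_1,A_1]$ and $\Lambda$ is symmetric with eigenvalues in $[\varepsilon_2,A_1+\varepsilon_2]$. The proposal $\mathcal N(x+\frac{\sigma^2}2\Lambda D(x),\sigma^2\Lambda)$ has density

$$q_\theta(x,y)=c_\theta\,\varphi_\theta(y-x)\exp\Big(\tfrac12(y-x)\cdot D(x)-\tfrac{\sigma^2}8D(x)^\top\Lambda D(x)\Big), \tag{2.2}$$

where $\varphi_\theta(z)=\exp(-z^\top\Lambda^{-1}z/(2\sigma^2))$ and $c_\theta=1/\int\varphi_\theta$. Write

$$\alpha_\theta(x,y)=\min\Big(1,\frac{\pi(y)q_\theta(y,x)}{\pi(x)q_\theta(x,y)}\Big),\qquad t_\theta(x,y)=\alpha_\theta(x,y)q_\theta(x,y),$$

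and let $P_\theta$ be the corresponding Metropolis-Hastings kernel. By (2.2),

$$t_\theta(x,y)=\min\Big(1,\frac{\pi(y)}{\pi(x)}\Big)\,\varphi_\theta(y-x)\,e^{O(1+|y-x|)}, \tag{2.3}$$

where the implied constant depends only on $d,\delta,\varepsilon_1,\varepsilon_2,A_1$. Moreover,

$$e^{-\overline\beta|z|^2}\le\varphi_\theta(z)\le e^{-\underline\beta|z|^2},\qquad \underline\beta=\frac1{2A_1^2(A_1+\varepsilon_2)},\quad\overline\beta=\frac1{2\varepsilon_1^2\varepsilon_2}. \tag{2.4}$$

### 2.1 The Adaptive Algorithm

Let $\Pi_1,\Pi_2,\Pi_3$ be the nearest-point projections onto, respectively, $[\varepsilon_1,A_1]$, the positive semidefinite matrices of norm at most $A_1$, and the closed ball $B(0,A_1)$. Fix an acceptance rate $\overline\tau\in(0,1)$ and positive step sizes $(\gamma_n)$.

**Algorithm 2.1** (Atchadé, 2006)

1. Choose $X_0\in\mathbb R^d$, and choose $\sigma_0,\Gamma_0,\mu_0$ in the ranges of $\Pi_1,\Pi_2,\Pi_3$.
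2. At time $n\ge0$, put $\theta_n=(\sigma_n,\Gamma_n+\varepsilon_2I_d)$.
   - 2.1 Draw $Y_{n+1}\sim q_{\theta_n}(X_n,\cdot)$ and put $\alpha_n=\alpha_{\theta_n}(X_n,Y_{n+1})$.
   - 2.2 Let $X_{n+1}=Y_{n+1}$ with probability $\alpha_n$, and $X_{n+1}=X_n$ otherwise.
   - 2.3 Update

$$\begin{aligned}\mu_{n+1}&=\Pi_3\big(\mu_n+\gamma_n(X_{n+1}-\mu_n)\big),\\ \Gamma_{n+1}&=\Pi_2\big((1-\gamma_n)\Gamma_n+\gamma_n(X_{n+1}-\mu_n)(X_{n+1}-\mu_n)^\top\big),\\ \sigma_{n+1}&=\Pi_1\big(\sigma_n+\gamma_n(\alpha_n-\overline\tau)\big).\end{aligned} \tag{2.5}$$

We write $\mathcal F_n$ for the history up to time $n$.

### 2.2 Ergodicity and Transience of the Adaptive Algorithm

The following assumption takes the place of (1.1).

**Assumption T($p$)** *There are constants $c,C>0$ such that, for all $x$,*

$$\pi(x)\le Ce^{-c|x|^p}\qquad\text{and}\qquad|\nabla\log\pi(x)|\le C(1+|x|)^C.$$

**Theorem 2.1** *Assume T($p$) with $p>d$, and let $\gamma_n=O(n^{-\lambda})$ with $0<\lambda\le1$. For every bounded drift, all fixed initial values, every $\epsilon>0$ and every measurable $f$ bounded in absolute value by a polynomial,*

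$$\|\mathcal L(X_n)-\pi\|_{TV}=O(n^{-\lambda+\epsilon})\qquad\text{and}\qquad\frac1n\sum_{i=1}^nf(X_i)\to\pi(f)\quad a.s. \tag{2.6}$$

**Theorem 2.2** *Fix any values of $\delta,\varepsilon_1,\varepsilon_2,A_1,\overline\tau$ as above, and a nonincreasing sequence $\gamma_n\asymp n^{-\lambda}$ with $0<\lambda<1$. For every $\epsilon>0$ there is a positive $C^\infty$ density $\pi$, with $\nabla\log\pi$ of polynomial growth and*

$$\pi(x)\le C\exp\Big(-\frac{c\,|x|^d}{(\log(2+|x|))^{d/2-1}}\Big), \tag{2.7}$$

*such that the following hold both for $D\equiv0$ and for $D=D_{MALA}$.*

(i) *For all initial values, $\Pr(|X_n|\to\infty)>0$.*

(ii) *If $X_0\sim\pi$, then $\Pr(|X_n|\to\infty)\ge1-\epsilon$, whatever the initial parameters.*

*In particular, $\pi$ satisfies T($p$) for every $p<d$, and also for $p=2$ when $d=2$.*

*Proof:* See Section 5. ■

**Remark 2.1**

1. On the event $|X_n|\to\infty$, the empirical frequency of every ball tends to zero. Also $\liminf_n\|\mathcal L(X_n)-\pi\|_{TV}\ge\Pr(|X_n|\to\infty)$. So both conclusions in (2.6) fail in Theorem 2.2. The failure is due to adaptation, since each fixed $P_\theta$ converges to $\pi$ from every starting point (Tierney, 1994).
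2. For $1/2<\lambda<1$, the step sizes in Theorem 2.2 are allowed in Atchadé (2006). Thus (1.1) cannot be replaced in his theorem by T($p$) for any $p<d$. Theorem 2.1 complements his theorem and does not contain it, because (1.1) covers regular targets with heavier tails.
3. We do not settle whether transience is possible with $\gamma_n=c_0/n$, which is the choice recommended in Atchadé (2006). The boundary case $p=d\ge3$ is also left open.

### 2.3 A Drift Condition without Regular Contours

Theorem 2.1 rests on the following property of the nonadaptive kernels.

**Proposition 2.1** *Assume T($p$) with $p>d$. There is a measurable, locally bounded function $V\ge1$ with $V(x)=\pi(x)^{-1/2+o(1)}$ as $|x|\to\infty$, and with the following property. For every $\epsilon\in(0,1)$ there are a ball $B$ and a constant $b_0$ such that*

$$\sup_{\theta\in\mathcal C}P_\theta V\le V-V^{1-\epsilon}+b_0\mathbf 1_B. \tag{2.8}$$

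*Proof:* See Section 6.1. ■

The proposition is false for $p<d$. Indeed, (2.8) makes $V(X_n)$ a nonnegative supermartingale while $X_n\notin B$, which rules out the escape in Theorem 2.2.

## 3 Examples

### 3.1 Light Tails with Irregular Contours

Theorem 2.1 applies to $\pi\propto e^{-U}$ for every polynomial $U\ge c|x|^p-C$ with $p>d$. In the plane, take

$$U(x)=x_1^4+x_2^4+x_1^4x_2^2.$$

If $x=(s,0)$ and $z_2\ne0$, then $U(x+z)-U(x)\to\infty$ as $s\to\infty$. By (2.3) and dominated convergence, the acceptance probability is bounded by a continuous function of $x$ that tends to zero along this axis. The rejection probability therefore has essential supremum one, which excludes geometric ergodicity (Roberts and Tweedie, 1996b). No kernel $P_\theta$ is geometrically ergodic for this target, yet the adaptive algorithm satisfies (2.6).

### 3.2 A Target from Which the Algorithm Escapes

The target of Theorem 2.2 is concentrated on a sequence of balls, called *sites*, on each of which it is constant. The sites are grouped in stages. A stage consists of a large *room*, a small *trap*, and a row of smaller *rungs* that leads to the next room.

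In a room most proposals are accepted, so the scale rises to $A_1$. This lets the chain make a long jump into the trap. There most proposals are rejected, so the scale falls to $\varepsilon_1$ and the long jump back becomes very unlikely. The chain leaves by short jumps along the rungs, and arrives in a room of much smaller mass than the one it left.

**Constants.** For an integer $L$, put

$$b=\overline\beta+4,\quad g=\frac{\varepsilon_1^{-2}-A_1^{-2}}{4(A_1+\varepsilon_2)}L^2,\quad a=\frac{g+\overline\beta L^2+b+8}{1-\lambda},\quad m=\Big\lceil2\sqrt{(a+b)/\underline\beta}\,\Big\rceil. \tag{3.1}$$

Then $m>2L$ and $m=O(L)$, whereas $g$ and $a$ have order $L^2$. Fix $L$ so large that

$$G:=g-bm\ge2,\qquad g\ge b+4,\qquad\underline\beta L^2\ge b,\qquad\lambda^2a\ge3. \tag{3.2}$$

The rooms have a constant radius $\rho\ge1$, specified in Section 6.3. Stages are indexed by $k\ge k_0$, where $k_0$ is chosen last. Asymptotic notation concerning this target refers to $k\to\infty$, uniformly in $k_0\le k$.

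**Positions.** Take distinct points $y_1,y_2,\ldots$ of $\mathbb Z^d$ such that $u_k=y_{k+1}-y_k$ has length one and $|y_k|\asymp k^{1/d}$. For instance, traverse the cubes $\{2^i,\ldots,2^{i+1}\}^d$, $i\ge1$, in turn. Each has an odd number of points per side, so a serpentine path runs through it from its lowest corner to its highest.

Put $F(r)=m\sqrt{d\log r}$ and $\Phi(y)=F(|y|)\,y$. For $y$ on the edge $[y_k,y_{k+1}]$ and $\tilde y$ anywhere on the polygonal path,

$$\Phi(\tilde y)-\Phi(y)=m\sqrt{\log k}\,(\tilde y-y)+o(1)\qquad\text{if }|\tilde y-y|\le2, \tag{3.3}$$

$$|\Phi(\tilde y)-\Phi(y)|\ge\tfrac m2\sqrt{\log k}-o(1)\qquad\text{if }|\tilde y-y|\ge\tfrac12. \tag{3.4}$$

For (3.3), use $rF'(r)\to0$ and $F(r)=m\sqrt{\log k}+o(1)$ when $r\asymp k^{1/d}$. For (3.4), monotonicity of $F$ gives

$$(\Phi(\tilde y)-\Phi(y))\cdot(\tilde y-y)\ge F(\min(|y|,|\tilde y|))\,|\tilde y-y|^2.$$

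This suffices if $|\tilde y|\ge|y|/2$. Otherwise $|\Phi(\tilde y)|\le|\Phi(y)|/2$, and (3.4) is immediate.

**Sites.** Define

$$e_k=\frac{y_k}{|y_k|},\qquad\Lambda^{(k)}=A_1e_ke_k^\top+\varepsilon_2I_d,\qquad\omega_k=\tfrac12u_k^\top(\Lambda^{(k)})^{-1}u_k,\qquad M_k=((k-1)!)^{-G}.$$

For $j\in\{0\}\cup\{L,\ldots,m-1\}$, the site $S_{k,j}$ is a closed ball with centre $\Phi(y_k+ju_k/m)$. Its size and its unnormalized mass are as follows.

| Site $S$ | Size | Mass $M(S)$ |
|---|---|---|
| room, $j=0$ | radius $\rho$ | $M_k$ |
| trap, $j=L$ | volume $k^{-a+4+\omega_kL^2/A_1^2}$ | $M_kk^{-g+bL}$ |
| rung, $L<j<m$ | volume $k^{-a}$ | $M_kk^{-g+bj}$ |

Order the sites lexicographically in $(k,j)$, and call traps and rungs *small*. Since $M_{k+1}=M_kk^{-g+bm}$, the successor of a small site of stage $k$ has $k^b$ times its mass. Since $\omega_k/A_1^2\le\overline\beta$, (3.1) shows that every small site of stage $k$ satisfies

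$$k^{-a}\le\operatorname{vol}(S)\le k^{-g-\lambda a-b-4}. \tag{3.5}$$

**The density.** The *collar* of a site of stage $k$ consists of the points outside it within distance $k^{-a-b}$. By (3.3) and (3.4), the sites with their collars are disjoint when $k_0$ is large. Choose smooth functions $\chi_S$ with values in $[0,1]$, equal to one on $S$, vanishing outside $S$ and its collar, and satisfying $|\nabla\chi_S|\le2k^{a+b}$. Define $\pi\propto e^{-U}$ by

$$U=U_0+\sum_S\chi_S\,(U_S-U_0),\qquad U_0(x)=k_0^2+|x|^{2d},\qquad U_S=\log\frac{\operatorname{vol}(S)}{M(S)}. \tag{3.6}$$

On a site of stage $k$ and on its collar, we have $|x|^d\asymp k(\log k)^{d/2}$ and

$$U_0\ge U\ge U_S=(G+o(1))\,k\log k.$$

Elsewhere $U=U_0$. This proves (2.7) and the polynomial growth of $\nabla U$.

The small sites of stage $k$ have total mass at most $mM_{k+1}$, and $M_{k+1}\le k^{-2}M_k$. The collar of $S$ has mass $O(k^{-b})M(S)$. The complement of all sites and collars has mass $O(e^{-k_0^2})=o(M_{k_0})$. Hence

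$$\pi(S_{k_0,0})\to1\qquad\text{as }k_0\to\infty. \tag{3.7}$$

The time scales in this example are very long. It limits what can be proved about the algorithm, and is not meant to describe a typical simulation.

## 4 A Convergence Result for General Adaptation Rules

In this section $(X_n,\theta_n)$ is any process in $\mathbb R^d\times\mathcal C$, adapted to a filtration $(\mathcal F_n)$, such that $X_0=x_0$ and $X_{n+1}$ has conditional law $P_{\theta_n}(X_n,\cdot)$ given $\mathcal F_n$. The proof below compares it with a chain whose parameter is frozen, as in Haario et al. (2001), Atchadé and Rosenthal (2005) and Roberts and Rosenthal (2007).

**Assumption B** *For some $\lambda\in(0,1]$, some $C$ and all $n\ge1$,*

$$|\theta_{n+1}-\theta_n|\le Cn^{-\lambda}(1+|X_{n+1}|)^C.$$

**Theorem 4.1** *Assume (B) and T($p$) with $p>d$. Then (2.6) holds.*

*Proof:* Call a sequence *negligible* if it is $O(n^{-K})$ for every $K$. Since $p>2$, we may take $r_n=(\log n)^s$ with $1/p<s<1/2$. Proposition 2.1 gives $\mathbb EV(X_i)\le V(x_0)+b_0i$ and $V(x)\ge ce^{c|x|^p}$. Thus, for every $q\ge0$,

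$$\max_{i\le n}\mathbb E\big[(1+|X_i|)^q\,\mathbf 1\{|X_i|>r_n\}\big]\quad\text{is negligible}, \tag{4.1}$$

uniformly over adaptation rules. The corresponding integral under $\pi$ is also negligible. In particular, $\max_{i\le n}\mathbb E(1+|X_i|)^q\le n^{o(1)}$.

Fix $\epsilon\in(0,1)$, and put $N=\lceil n^\epsilon\rceil$ and $j=n-N$. Since $\pi$ is bounded and positive, (2.3) gives

$$t_\theta(x,y)\ge ce^{-Cr_n^2}=n^{-o(1)}\qquad\text{for }|x|\le r_n,\ |y|\le1.$$

Given $\mathcal F_j$, run two chains with kernel $P_{\theta_j}$, one from $X_j$ and one from $\pi$. They can be coupled to merge with probability $n^{-o(1)}$ at each step at which both lie in $B(0,r_n)$. Apply (4.1) to the rule that stops adapting at time $j$. It shows that the probability that either chain is outside this ball at some time up to $n$ is negligible. Hence

$$\mathbb E\,\|P_{\theta_j}^N(X_j,\cdot)-\pi\|_{TV}\quad\text{is negligible}. \tag{4.2}$$

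By (2.2), $\log t_\theta(x,y)$ is the minimum of two functions of $\theta$ with Lipschitz constant $C(1+|y-x|^2)$. Also $t_\theta(x,y)\le Ce^{-c|y-x|^2}$. Therefore

$$\sup_x\|P_\theta(x,\cdot)-P_{\tilde\theta}(x,\cdot)\|_{TV}\le C|\theta-\tilde\theta|.$$

For $|f|\le1$ we have the telescoping identity

$$\mathbb E[f(X_n)\mid\mathcal F_j]-P_{\theta_j}^Nf(X_j)=\sum_{i=j}^{n-1}\mathbb E\big[(P_{\theta_i}-P_{\theta_j})P_{\theta_j}^{n-i-1}f(X_i)\mid\mathcal F_j\big].$$

By (B), the right side has $L^1$ norm at most $N^2n^{-\lambda+o(1)}$. With (4.2), this gives

$$\sup_{|f|\le1}\mathbb E\,\big|\mathbb E[f(X_n)\mid\mathcal F_{n-N}]-\pi(f)\big|=O(n^{-\lambda+3\epsilon}), \tag{4.3}$$

which proves the total variation bound.

For the strong law we may assume $f\ge0$. Put $\bar f=f-\pi(f)$. For $i\le n$, (4.1) shows that replacing $f$ by $f\mathbf 1_{B(0,r_n)}$ changes $\mathbb E[\bar f(X_i)\bar f(X_n)]$ by a negligible amount. The truncated function is bounded by $n^{o(1)}$. So this expectation is at most $n^{o(1)}$ in absolute value, and by (4.3) it is $O(n^{-\lambda+4\epsilon})$ when $i\le n-N$. Taking $\epsilon=\lambda/8$, we obtain

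$$\mathbb E\Big(\frac1n\sum_{i=1}^n\bar f(X_i)\Big)^2=O(n^{-\lambda/2}).$$

The averages therefore converge almost surely along $n_l=l^{\lceil4/\lambda\rceil}$. Since $n_{l+1}/n_l\to1$ and $f\ge0$, they converge along the whole sequence. ■

## 5 Proofs of Theorems 2.1 and 2.2

### 5.1 Proof of Theorem 2.1

Projections onto closed convex sets do not increase distances. Hence (2.5) gives $|\theta_{n+1}-\theta_n|\le C\gamma_n(1+|X_{n+1}|)^2$, and Theorem 4.1 applies. ■

### 5.2 Proof of Theorem 2.2

Let $\pi$ be given by (3.6). We use only two properties of the drift: $|D|\le\delta$, and $D=0$ on every room. For a site $S$ of stage $k$, put

$$(\sigma_S,a_S)=\begin{cases}(A_1,\ a)&\text{if }S\text{ is a room},\\(\varepsilon_1,\ a+b)&\text{if }S\text{ is small},\end{cases}\qquad\theta_S=(\sigma_S,\Lambda^{(k)}).$$

Let $S^+$ be the union of the sites after $S$, and let $S^-=\mathbb R^d\setminus(S\cup S^+)$. Put

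$$T_S=\lceil k^{a_S-3}\rceil,\qquad n_*=\lceil k^{\lambda a+b}\rceil.$$

By (3.1), $\lambda a+b\le a-8$, so $n_*=o(T_S)$.

The first lemma shows that forward moves dominate when the parameter is close to $\theta_S$. The second shows that the adaptation brings it there. They are proved in Sections 6.2 and 6.3.

**Lemma 5.1** *The following hold uniformly over sites $S$ of stage $k$, $x\in S$ and $\theta\in\mathcal C$.*

(i) *$P_\theta(x,S^-)\le k^{-\lambda a-b-4+o(1)}$. If $S$ is small, then also $\int t_\theta(x,y)\,dy=o(1)$.*

(ii) *Given a sequence $\epsilon_k\to0$, if $|\theta-\theta_S|\le\epsilon_k$, then*

$$P_\theta(x,S^+)\ge k^{-a_S+4-o(1)}\qquad\text{and}\qquad P_\theta(x,S^-)\le k^{-a_S+o(1)}.$$

**Lemma 5.2** *There is a sequence $\epsilon_k\to0$ with the following property for large $k$. Suppose that $X_{n_0}$ lies in a site $S$ of stage $k$, where $n_0\le k^{a+b-1}$. Let $n_1$ be the first time after $n_0$ at which the chain is outside $S$. Given $\mathcal F_{n_0}$, with probability at least $1-k^{-3}$,*

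$$|\theta_n-\theta_S|\le\epsilon_k\qquad\text{whenever }n_0+2n_*\le n<\min(n_1,n_0+T_S). \tag{5.1}$$

In the setting of Lemma 5.2, call the visit to $S$ *successful* if $n_1\le n_0+T_S$ and $X_{n_1}\in S^+$. Call the step from time $n$ to time $n+1$ *tuned* if $|\theta_n-\theta_S|\le\epsilon_k$. If (5.1) holds and the visit is unsuccessful, then one of the following events occurs. Their conditional probabilities are bounded by Lemma 5.1.

- The chain jumps from $S$ to $S^-$ in one of the first $2n_*$ steps. This has probability at most $2n_*k^{-\lambda a-b-4+o(1)}=k^{-4+o(1)}$.
- It jumps from $S$ to $S^-$ in a tuned step among the first $T_S$. This has probability at most $T_Sk^{-a_S+o(1)}=k^{-3+o(1)}$.
- The last $T_S-2n_*$ of these steps are all tuned and all stay in $S$. This has probability at most $(1-k^{-a_S+4-o(1)})^{T_S-2n_*}\le\exp(-k^{1-o(1)})$.

So for large $k_0$, a visit to a site of stage $k$ that begins by time $k^{a+b-1}$ fails with conditional probability at most $k^{-2}$.

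Suppose that the chain is in $S_{k_0,0}$ at time $0$ or $1$. As long as all visits succeed, it passes through sites in strictly increasing order, possibly skipping some. If it enters a site of stage $k$ in this way, it does so by time

$$1+mk\lceil k^{a+b-3}\rceil\le k^{a+b-1}.$$

The first failure therefore occurs at a given site of stage $k$ with probability at most $k^{-2}$. It follows that all visits succeed with probability at least $1-m\sum_{k\ge k_0}k^{-2}$. On that event $|X_n|\to\infty$.

Taking $k_0$ large and using (3.7) proves (ii). Since $t_\theta>0$, the event $X_1\in S_{k_0,0}$ has positive probability for all initial values, which proves (i). ■

## 6 Proofs of the Technical Results

### 6.1 Proof of Proposition 2.1

We cut the space into blocks, ordered by the value of $-\log\pi$. The function $V$ increases from each block to the next. Its increments grow exponentially with the height, except after blocks from which it is hard to descend. A volume count shows that these exceptions cost little.

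**Blocks.** Write $\pi\propto e^{-U}$ with $U\ge1$, so that $U(x)\ge c|x|^p$. Tile $\mathbb R^d$ by half-open unit cubes $Q$ with centres $x_Q\in\mathbb Z^d$. Define

$$h_Q=\lceil\inf\nolimits_QU\rceil+1,\qquad H(x)=\max(\lceil U(x)\rceil,h_Q)\quad\text{for }x\in Q.$$

Then $U\le H\le U+2$. The *floor* of $Q$ is $F_Q=\{x\in Q:H(x)=h_Q\}$. It contains every point of $Q$ at which $U\le\inf_QU+1$. By T($p$), and since $h_Q\ge2$, there is a constant $\nu$ such that

$$|x_Q|\le Ch_Q^{1/p}\qquad\text{and}\qquad\operatorname{vol}(F_Q)\ge h_Q^{-\nu}. \tag{6.1}$$

In particular, $O(N^{d/p})$ cubes have $h_Q\le N$.

For each integer $h\ge\min_Qh_Q$, the *layer* of height $h$ is the possibly empty set $\{H=h\}\setminus\bigcup_QF_Q$. The floors and layers partition $\mathbb R^d$. List them as $B_1,B_2,\ldots$ with heights $h_1\le h_2\le\cdots$, placing the layer last among the blocks of each height. For $x\in B_i$, define

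$$I^-_\theta(x)=\sum_{j<i}P_\theta(x,B_j),\qquad I^+_\theta(x)=\sum_{j>i}e^{(h_j-h_i)/2}P_\theta(x,B_j).$$

When $H(y)\ge H(x)$, (2.3) gives

$$e^{(H(y)-H(x))/2}\,t_\theta(x,y)\le Ce^{-c|y-x|^2}e^{-(H(y)-H(x))/2}. \tag{6.2}$$

Hence $I^+_\theta\le K$ for a constant $K\ge1$.

If $B_i=F_Q$ with $i\ge2$, let $\ell_i$ be the distance from $x_Q$ to the nearest centre of a cube whose floor comes earlier. Put $\ell_i=0$ for all other blocks. From a floor, the chain can jump to that nearest earlier floor. From a layer, it can jump to the floor of its own cube. Either jump increases $U$ by at most $2$. So (2.3) and (6.1) give

$$I^-_\theta(x)\ge f_i:=c\,h_i^{-\nu}e^{-C\ell_i^2}\qquad\text{for }x\in B_i,\ i\ge2. \tag{6.3}$$

We take $c\le1$ and define $f_1$ by the same formula.

Floors with $h_i\le N$ and $\ell_i\ge s$ have $s$-separated centres in a ball of radius $r=CN^{1/p}$. For $1\le s\le2r$ there are at most $C(r/s)^d$ of them. Summing over dyadic $s$ and using $d\ge2$, we obtain

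$$\sum_{i:\,h_i\le N}\ell_i^2\le CN^{d/p}\log N. \tag{6.4}$$

Call a layer *good* if $I^+_\theta\le I^-_\theta/12$ on it for all $\theta\in\mathcal C$.

**Lemma 6.1** *At most $N^{d/p+o(1)}$ layers of height at most $N$ are not good.*

*Proof:* It suffices to count heights $h\in[N,2N)$ for large $N$. Put $v=(2N)^{-\nu}$, $J=\lceil C_1\log N\rceil$, and

$$W_Q(h)=v+\operatorname{vol}(Q\cap\{H\le h\}).$$

Let $x$ lie in the layer of height $h$, so that $I^-_\theta(x)\ge cv$. By (6.2), points $y$ with $|y-x|>\sqrt J$ or $H(y)>h+J$ contribute at most $Ce^{-cJ}$ to $I^+_\theta(x)$. Fix $C_1$ so large that this is at most $I^-_\theta(x)/24$.

In the sums below, $Q$ ranges over the cubes that meet $B(x,\sqrt J)$. Put $\phi_Q=\varphi_\theta(x_Q-x)$. For $y$ in such a cube, $\varphi_\theta(y-x)=\phi_Qe^{O(\sqrt J)}$. Thus, with $\kappa=e^{C\sqrt J}=N^{o(1)}$, (2.3) gives

$$I^+_\theta(x)\le\frac{I^-_\theta(x)}{24}+\kappa\sum_Q\phi_Q\big(W_Q(h+J)-W_Q(h)\big).$$

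Since $\sum_Q\phi_Q\le C$, it also gives

$$\sum_Q\phi_QW_Q(h-1)\le\kappa I^-_\theta(x)+Cv\le2\kappa I^-_\theta(x).$$

The layer is therefore good provided that every cube satisfies

$$W_Q(h+J)\le\Big(1+\frac1{48\kappa^2}\Big)W_Q(h-1). \tag{6.5}$$

This condition involves neither $x$ nor $\theta$. Each $W_Q$ is nondecreasing with values in $[v,1+v]$, so

$$\sum_h\log\frac{W_Q(h+J)}{W_Q(h-1)}\le(J+1)\log\frac{1+v}v.$$

A given cube thus violates (6.5) for at most $C\kappa^2(\log N)^2=N^{o(1)}$ values of $h$. Only the $O(N^{d/p})$ cubes with $h_Q\le2N+J$ can violate it for some $h<2N$. ■

**The drift function.** Put $w_i=1$ if $B_i$ is a good layer, and $w_i=f_i/(12K)$ otherwise. Then $w_iI^+_\theta\le I^-_\theta/12$ on $B_i$ for every $i\ge2$. Define

$$\psi_i=e^{h_i/2}\prod_{j<i}w_j,\qquad V(x)=\sum_{j\le i}\psi_j\quad\text{for }x\in B_i.$$

At each height, all blocks but the last are floors, and floors have weight at most $1/2$. Grouping terms by height gives, for $l>i$,

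$$\sum_{j=i+1}^l\psi_j\le2w_i\psi_i\sum_{s=0}^{h_l-h_i}e^{s/2}\le6w_i\psi_i\,e^{(h_l-h_i)/2}. \tag{6.6}$$

A move from $B_i$ to an earlier block lowers $V$ by at least $\psi_i$. Therefore, on $B_i$ with $i\ge2$,

$$P_\theta V-V\le6w_i\psi_iI^+_\theta-\psi_iI^-_\theta\le-\tfrac12f_i\psi_i. \tag{6.7}$$

On $B_1$ we have $P_\theta V-V\le6K\psi_1$.

Taking $i=1$ in (6.6) shows that $1\le V\le2e^{H/2}$. By (6.1), (6.4) and Lemma 6.1,

$$\log\frac1{f_i}+\sum_{j<i}\log\frac1{w_j}\le h_i^{d/p+o(1)}=o(h_i).$$

The last step is where $p>d$ is used. It follows that $f_i\psi_i$ and the value of $V$ on $B_i$ are both $e^{(1/2+o(1))h_i}$. This gives the stated growth of $V$. It also gives $f_i\psi_i/2\ge V^{1-\epsilon}$ on all but finitely many blocks. The union of the remaining blocks is bounded, so (6.7) proves (2.8). ■

### 6.2 Proof of Lemma 5.1

Call two sites *neighbours* if the preimages of their centres under $\Phi$ are at distance less than $1/2$. Nonconsecutive edges of the lattice path are at distance at least one. Consecutive edges continue in a straight line or meet at a right angle. So the neighbours of $S$ belong to stages $k-1$, $k$ and $k+1$. Since $m>2L$, those of stage $k-1$ are rungs.

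We first dispose of three kinds of moves.

- Jumps longer than $\frac m2\sqrt{\log k}-2\rho-2$ have probability at most $k^{-\underline\beta m^2/4+o(1)}\le k^{-a-b+o(1)}$. By (3.4), they include all jumps to sites that are not neighbours of $S$, and to their collars.
- The collars of $S$ and of its neighbours have total volume $O(k^{-a-b})$, and $t_\theta$ is bounded.
- A shorter jump to a point $y$ outside all sites and collars has $U(y)\ge ck^2$, whereas $U(x)=O(k\log k)$. Such jumps have probability $O(e^{-ck^2})$.

Together these moves have probability at most $k^{-a-b+o(1)}$. For a neighbour $\tilde S$, write $z,\tilde z$ for the centres of $S,\tilde S$. The radii are bounded and $|\tilde z-z|=O(\sqrt{\log k})$, so (2.3) gives

$$\int_{\tilde S}t_\theta(x,y)\,dy=\min\Big(\operatorname{vol}(\tilde S),\ \operatorname{vol}(S)\frac{M(\tilde S)}{M(S)}\Big)\,\varphi_\theta(\tilde z-z)\,k^{o(1)}. \tag{6.8}$$

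If $|\theta-\theta_S|\le\epsilon_k$ and the two sites are $S_{k,0}$ and $S_{k,j}$, in either order, then (3.3) gives

$$\varphi_\theta(\tilde z-z)=k^{-\omega_kj^2/\sigma_S^2+o(1)}. \tag{6.9}$$

**Rooms.** The earlier neighbours of a room are rungs of volume $(k-1)^{-a}$. Hence $P_\theta(x,S^-)\le k^{-a+o(1)}$ for every $\theta$, which proves both upper bounds. For the jump to the trap of stage $k$, (3.5) shows that the minimum in (6.8) is the volume of the trap. By (6.9), this jump has probability $k^{-a+4+o(1)}$ when $|\theta-\theta_S|\le\epsilon_k$.

**Small sites.** For the jump to the next site, the minimum in (6.8) is at least $k^{-a}$, and $|\tilde z-z|=\sqrt{\log k}+o(1)$. Thus

$$P_\theta(x,S^+)\ge k^{-a-\overline\beta-o(1)}=k^{-a-b+4-o(1)}.$$

There are three kinds of earlier neighbours.

- A small site of stage $k$. In this case $S$ is a rung and the mass ratio is at most $k^{-b}$, so (6.8) is at most $k^{-a-b+o(1)}$.
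- A rung of stage $k-1$. Here $|\tilde z-z|\ge L\sqrt{\log k}-o(1)$, so (6.8) is at most $k^{-a-\underline\beta L^2+o(1)}\le k^{-a-b+o(1)}$.
- The room of stage $k$. Here (6.8) is at most $\operatorname{vol}(S)\,k^{g+o(1)}\varphi_\theta(\tilde z-z)$.

By (3.5), the last quantity is at most $k^{-\lambda a-b-4+o(1)}$ for every $\theta$. If $|\theta-\theta_S|\le\epsilon_k$, then (6.9) bounds it by $k^{s+o(1)}$, where

$$s=-a+4+g-\omega_kL^2(\varepsilon_1^{-2}-A_1^{-2})\le-a+4-g\le-a-b.$$

Here we used $\omega_k\ge1/(2(A_1+\varepsilon_2))$, (3.1) and (3.2).

Finally, $S$ and its small neighbours have total volume $o(1)$. A neighbouring room has mass at most $M_k$, so it contributes at most $\operatorname{vol}(S)k^{g+o(1)}=o(1)$ in (6.8). Hence $\int t_\theta(x,y)\,dy=o(1)$. ■

### 6.3 Proof of Lemma 5.2

Put $\eta=\min(\overline\tau,1-\overline\tau)/3$. The radius $\rho$ of the rooms is fixed by the following lemma.

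**Lemma 6.2** *There is $\rho\ge1$, depending only on $d,\varepsilon_1,\varepsilon_2,A_1,\eta$, with the following property. If $|x|\le\rho$, $(\sigma,\Lambda)\in\mathcal C$ and $Y\sim\mathcal N(x,\sigma^2\Lambda)$, then*

$$\zeta(x,Y):=\mathbf 1\{|Y|>\rho\}+\frac{|Y|^2-|x|^2}{2\sqrt\rho}\,\mathbf 1\{|Y|\le\rho\}$$

*has expectation at most $\eta$.*

*Proof:* If $|Y|>\rho+\rho^{-1/2}$, then $|Y|^2-|x|^2\ge2\sqrt\rho$. Therefore

$$\zeta(x,Y)\le\frac{|Y|^2-|x|^2}{2\sqrt\rho}+\mathbf 1\{\rho<|Y|\le\rho+\rho^{-1/2}\}.$$

The first term has mean $\operatorname{tr}(\sigma^2\Lambda)/(2\sqrt\rho)$. By convexity, a sphere meets a unit cube in a surface of area at most $2d$. The shell in the second term thus meets each unit cube in volume at most $2d\rho^{-1/2}$. Summing the bound $Ce^{-c|y-x|^2}$ for the density of $Y$ over the cubes gives $\mathbb E\zeta\le C\rho^{-1/2}$. ■

We now condition on $\mathcal F_{n_0}$. Every time $n$ in (5.1) satisfies $2n_*\le n\le k^{a+b}$. Since $\lambda^2a\ge3$, for large $k$ we have

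$$\gamma_{n-n_*}\le k^{-2}\qquad\text{and}\qquad\sum_{i=n-n_*}^{n-1}\gamma_i\ge c\,k^{(1-\lambda)b}\to\infty. \tag{6.10}$$

**The scale.** For $n_0\le i<n_1$, put $\zeta_i=\alpha_i$ if $S$ is small, and $\zeta_i=\zeta(X_i-z,Y_{i+1}-z)$ if $S$ is a room with centre $z$. Put $\zeta_i=0$ for $i\ge n_1$. These variables are bounded by a constant. We have $\mathbb E[\zeta_i\mid\mathcal F_i]\le\eta$, by Lemma 5.1(i) for small sites, and by Lemma 6.2 for rooms, where $D=0$.

By the Azuma-Hoeffding inequality, for fixed $n_0\le j<n$,

$$\Pr\Big(\sum_{i=j}^{n-1}\zeta_i>2\eta(n-j)+\frac k2\Big)\le\exp\Big(-\frac{(\eta(n-j)+k/2)^2}{C(n-j)}\Big)\le e^{-ck}.$$

With probability at least $1-k^{-3}$, none of these events occurs for $n\le k^{a+b}$. Assume from now on that none does.

In a room, a proposal that lands in the room is always accepted. So for $i+1<n_1$,

$$\zeta_i\ge1-\alpha_i+\frac{|X_{i+1}-z|^2-|X_i-z|^2}{2\sqrt\rho},$$

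and the last terms telescope to a bounded quantity. Put $\xi_i=\overline\tau-\alpha_i$ for a room and $\xi_i=\alpha_i-\overline\tau$ for a small site. In both cases the choice of $\eta$ gives

$$\sum_{i=j}^{n-1}(\xi_i+\eta)\le k\qquad\text{for }n_0\le j\le n<\min(n_1,n_0+T_S).$$

Since $(\gamma_i)$ is nonincreasing, summation by parts yields

$$\sum_{i=j}^{n-1}\gamma_i\xi_i\le k\gamma_j-\eta\sum_{i=j}^{n-1}\gamma_i. \tag{6.11}$$

By (2.5), the distance $s_i=|\sigma_i-\sigma_S|$ satisfies $s_{i+1}\le\max(0,s_i+\gamma_i\xi_i)$. Let $n$ be as in (5.1). Iterating from time $n-n_*$ and using (6.10) and (6.11), we get

$$s_n\le\max\Big(A_1+\sum_{i=n-n_*}^{n-1}\gamma_i\xi_i,\ \max_{n-n_*<j\le n}\sum_{i=j}^{n-1}\gamma_i\xi_i\Big)\le\frac1k.$$

**The covariance.** This part is deterministic. For $n-n_*\le i<n$, put $v_i=X_{i+1}-\mu_i$. Since $X_{i+1}\in S$ and $|\mu_i|\le A_1$, we have $|v_i|\to\infty$ and $v_i/|v_i|=e_k+o(1)$, uniformly. On positive semidefinite matrices, $\Pi_2$ acts by rescaling. Thus

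$$\Gamma_{i+1}=c_i\big((1-\gamma_i)\Gamma_i+\gamma_iv_iv_i^\top\big),\qquad0<c_i\le1,$$

where $c_i<1$ only if $|\Gamma_{i+1}|=A_1$.

Choose a deterministic sequence $\eta_k\to0$ such that the linear functional

$$\Psi(\Gamma)=(1-\eta_k)\operatorname{tr}\Gamma-e_k^\top\Gamma e_k$$

is nonpositive at every possible $v_iv_i^\top$. Then $\Psi(\Gamma_{i+1})_+\le(1-\gamma_i)\Psi(\Gamma_i)_+$. By (6.10),

$$\operatorname{tr}\Gamma_n-e_k^\top\Gamma_ne_k=o(1). \tag{6.12}$$

The trace of a positive semidefinite matrix is at least its norm, and $|v_i|^2\ge\operatorname{tr}\Gamma_i+1$ for large $k$. Hence $\operatorname{tr}\Gamma_{i+1}\ge\min(A_1,\operatorname{tr}\Gamma_i+\gamma_i)$. By (6.10) again,

$$\operatorname{tr}\Gamma_n\ge A_1\ge e_k^\top\Gamma_ne_k.$$

Together with (6.12) and positive semidefiniteness, this gives $\Gamma_n=A_1e_ke_k^\top+o(1)$. Thus $\theta_n=\theta_S+o(1)$, with a deterministic bound on the error, for all $n$ in (5.1). ■
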